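# Simulated annealing and object point processes: cooling constants from the path-width of the interaction graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines, within a factor two, the worst-case cooling constant of Metropolis-Hastings annealing for object point processes with given local energy bounds. The window is divided into cells, and only adjacent cells interact. We assume that overcrowded cells can be thinned without raising the energy, and weight each cell by the energy, assumed finite, that can otherwise be gained in it. Let $W$ be the weighted path-width of the graph of cells. Started from the empty configuration or from any law with a density, the algorithm converges under $T_n=C/\log(n+1)$ for every $C>2W$. Neither local stability nor a bound on the number of objects is needed. For every weighted graph and every $C<W$, there is a model for which the uniform birth-and-death sampler fails. For the Bisous model with a hard or soft core and a data term bounded below, in a cube of side $L$, a constant of order $L^2$ suffices, and some data terms require this order. The earlier guarantee, for the hard core, was of order $L^3$.

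*Mathematics Subject Classification:* 60G55, 60J22, 62M30, 05C83.

*Keywords and Phrases:* object point process, Bisous model, simulated annealing, cooling schedules, path-width, canonical paths, relative entropy.

## 1 Introduction

Road networks, rivers and filaments of galaxies can all be described as configurations of small interacting objects. To detect such a pattern, one minimizes an energy made of a prior and a data term. This is usually done by simulated annealing, in which a Markov chain adds, deletes and modifies objects while its temperature $T_n$ decreases to zero.

Stoica, Gregori and Mateu [19] introduced the Bisous model as a prior for three dimensional patterns, and proved a convergence theorem for annealing based on the Metropolis-Hastings dynamics of [8]. They assume that a configuration never has more than $\delta$ objects, that the conditional intensity is at most $\Lambda$, and that the optimal configurations have positive measure. Their Theorems 3 and 4 then give convergence in total variation for a schedule
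$$T_n\sim\frac{\delta\log\Lambda}{\log n}.$$
Later applications of the model refer to this guarantee [20]. The proof sends the chain through the empty configuration, so the constant is proportional to the volume of the window.

On a finite state space, the exact constant is the critical depth of Hajek [11], which depends on the whole energy landscape. The results for general state spaces in [1, 10] use minorization and drift conditions rather than spatial structure. Annealing by spatial birth-and-death processes is studied in [6, 14]. Spectral gap and entropy estimates for such processes, like those of [5, 9], address the uniqueness regime rather than the zero temperature limit.

The closest earlier work concerns finite spin systems. Their relaxation time is at most exponential in the surface of a box [16] or in the cut-width of a graph [3], and related bounds use path-width or tree-width [4, 7]. By [12], such bounds yield cooling schedules. Path-width also bounds the barriers between independent sets [2], and approximation guarantees for Metropolis chains on minor-free graphs are proved in [18].

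We show that for object point processes the role of $\delta\log\Lambda$ is played by a weighted path-width $W$. It measures the energy lost by keeping empty a front that sweeps across the window. Theorem 1 gives convergence for every cooling constant larger than an explicit number $\Gamma\in[W,2W]$. The energy need only be measurable, the number of objects may be unbounded, and local stability may fail. If the optimal configurations have measure zero, the energy still converges in probability to its essential infimum. The initial law must have a density, except in the bounded setting of [19], where the convergence is uniform over all starting points. Theorem 2 shows that for no weighted graph can $\Gamma$ be replaced by a number smaller than $W$.

The proofs borrow three ideas:

- canonical paths with a complementary configuration [13], in the sweeping form of [3, 16];
- the observation that a bounded total loss of entropy forces the loss to be small at some time, used in [15];
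- the uncrossing argument of graph searching [22].

Section 2 fixes the notation. Section 3 defines the width and estimates it for the Bisous model. Section 4 contains the convergence theorem and its converse, and Section 5 lists what remains open.

## 2 Object point processes: setting and notations

Let $K\subset\mathbb R^d$ be compact, with Lebesgue measure $0<\nu(K)<\infty$, and let $(M,\nu_M)$ be a probability space of marks. An *object* is a point of $K\times M$, and $\lambda=\nu\otimes\nu_M$. We write $\Omega$ for the space of finite configurations, $|y|$ for the number of objects of $y$, and $\Omega_N=\{y:|y|\le N\}$.

Put $\hat\mu=\sum_{n\ge0}\lambda^{\otimes n}/n!$. The Poisson reference law is $\mu=e^{-\nu(K)}\hat\mu$. The multinomial formula gives, for measurable $\Phi\ge0$,
$$\int\sum_{y=y_1\sqcup\dots\sqcup y_k}\Phi(y_1,\dots,y_k)\,\hat\mu(dy)=\int\Phi\,d\hat\mu^{\otimes k}.\tag{1}$$

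An *energy* is a measurable map $U:\Omega\to\mathbb R\cup\{+\infty\}$, bounded below, with $U(\emptyset)=0$. Configurations of finite energy are *admissible*, and we assume that their subconfigurations are admissible too. All chains live on the admissible configurations. Set
$$U_\star=\operatorname{ess\,inf}_\mu U,\qquad \bar U=U-U_\star,\qquad\Omega_\star=\{\bar U=0\}.$$
If $\mu(\Omega_\star)>0$, let $\pi_\star=\mu(\cdot\mid\Omega_\star)$. When the maximizers of $e^{-U}$ have positive measure, as in [19], they form exactly the set $\Omega_\star$.

At inverse temperature $\beta>0$, the Gibbs law is $\pi_\beta=p_\beta\mu$, where
$$p_\beta=e^{-\beta\bar U}/Z_\beta,\qquad e^{-\nu(K)+\beta U_\star}\le Z_\beta\le1.\tag{2}$$
The lower bound is the contribution of the empty configuration.

We write $\|\rho-\rho'\|=\sup_E|\rho(E)-\rho'(E)|$, and $H$ denotes relative entropy. The *free energy* of a law $\rho\ll\mu$ is
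$$F_\beta(\rho)=\int\bar U\,d\rho+\frac{H(\rho|\mu)}\beta=\frac{H(\rho|\pi_\beta)-\log Z_\beta}\beta.\tag{3}$$
It is non-negative and non-increasing in $\beta$. Since $Z_\beta\ge e^{-\beta t}\mu(\bar U\le t)$ for every $t>0$, we have $F_\beta(\pi_\beta)\to0$ as $\beta\to\infty$.

## 3 The width of a model

### 3.1 Cells, weights and sweeps

Divide $K$ into finitely many measurable *cells*, forming the vertex set $V$ of a graph $G$. For $A\subset V$, let $y_A$ be the part of $y$ located in the cells of $A$. We make three assumptions.

**(H1)** If $A,B\subset V$ are disjoint and no edge joins them, then $U(x_A\cup y_B)=U(x_A)+U(y_B)$ for all $x,y$.

**(H2)** There is $m\in\mathbb N\cup\{\infty\}$ such that every admissible configuration with more than $m$ objects in some cell contains an object whose deletion does not increase $U$.

Let $\mathcal A_m$ be the set of admissible configurations with at most $m$ objects in each cell.

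**(H3)** Every cell $v$ has a finite *weight*
$$w_v=\sup\{U(x)-U(x\cup u):\ x\cup u\in\mathcal A_m,\ u\text{ located in }v\}.$$

For $m=\infty$, (H2) is void. For finite $m$ it does not restrict the chain, which may visit configurations outside $\mathcal A_m$.

The weights are non-negative, and we put $w(S)=\sum_{v\in S}w_v$. By (H3), deleting objects located in $S$ from a configuration of $\mathcal A_m$ raises the energy by at most $w(S)$.

**Definition 1.** *A separation is a partition $(A,S,B)$ of $V$ with no edge between $A$ and $B$. The set $S$ is its front. A sweep is a sequence of separations $(A_i,S_i,B_i)$, $0\le i\le2|V|$, from $(\emptyset,\emptyset,V)$ to $(V,\emptyset,\emptyset)$, in which each step moves one cell from $B$ to $S$ or from $S$ to $A$.*

**Definition 2.** *The width and the sweep constant are*
$$W=\min_{\text{sweeps}}\ \max_i\,w(S_i),\qquad\Gamma=\min_{\text{sweeps}}\ \max_i\,[w(S_{i-1})+w(S_i)].$$

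Clearly $\max_vw_v\le W\le\Gamma\le2W$. For unit weights, $W$ is the usual path-width plus one.

Any model with at most $\delta$ objects and conditional intensity at most $\Lambda$, where $\Lambda\ge1$, satisfies (H1)–(H3) with a single cell and $m=\infty$. This choice gives $\Gamma\le\delta\log\Lambda$, the constant of [19].

**Lemma 1.** *Let $S\subset V$, and let $G_1,\dots,G_k$ be the components of $G-S$. Then $W(G)\le w(S)+\max_iW(G_i)$.*

Proof: Move $S$ to the front, sweep the components one after another, and then move $S$ to $A$. □

In particular, cells of weight zero can be ignored. The next lemma says that moving backwards does not help. Its proof is that of Bienstock and Seymour [22], with weights.

**Lemma 2.** *Consider a sequence of separations from $(\emptyset,\emptyset,V)$ to $(V,\emptyset,\emptyset)$. Suppose that each step moves at most one cell, either between $B$ and $S$ or between $S$ and $A$, in either direction. Then some front has weight at least $W$.*

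Proof: Encode a separation by the set $I=((A\cup S)\times\{1\})\cup(A\times\{2\})$. The sets obtained are exactly those for which $(v,2)\in I$ implies $(v',1)\in I$ for $v'=v$ and for all neighbours $v'$ of $v$. This family is closed under union and intersection. The weight of the front is
$$\omega(I)=\sum_{(v,1)\in I}w_v-\sum_{(v,2)\in I}w_v,$$
so $\omega(I\cup I')+\omega(I\cap I')=\omega(I)+\omega(I')$.

Let $t$ be the length of the given sequence and $a$ its largest front weight. Consider all sequences $I_0=\emptyset,\dots,I_t=V\times\{1,2\}$ in the family with $|I_i\setminus I_{i-1}|\le1$ and $\omega(I_i)\le a$. Choose one that minimizes $\sum\omega(I_i)$ and, subject to this, $\sum|I_i|$.

Let $0<i<t$. We have $\omega(I_{i-1}\cup I_i)\ge\omega(I_i)$, since otherwise the union could replace $I_i$. Hence $\omega(I_{i-1}\cap I_i)\le\omega(I_{i-1})$, and the intersection can replace $I_{i-1}$. Minimality forces $I_{i-1}\subset I_i$. The sequence is therefore increasing, and after removing repetitions it is a sweep. Thus $W\le a$. □

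### 3.2 The case of the Bisous model

In the Bisous model [19], $d=3$ and each object has $q$ extremities. Whether two objects are connected through given extremities depends on these two objects only. An object is *$s$-connected* if exactly $s$ of its extremities carry a connection. With a data term $\varphi$, the energy is
$$U(y)=-\sum_{s=0}^qn_s(y)\log\gamma_s-\sum_\kappa n_\kappa(y)\log\gamma_\kappa+\sum_{\xi\in y}\varphi(\xi).\tag{4}$$
Here $n_s$ counts the $s$-connected objects, and $\gamma_s>0$. The index $\kappa$ runs over finitely many local pair interactions, $n_\kappa$ counts the interacting pairs, and $\gamma_\kappa\in[0,1]$.

We assume that the pair interactions include the repulsion between centres at distance at most $2r_h$, with $\gamma_h<1$. The core is *hard* if $\gamma_h=0$ and *soft* otherwise. The data term is any measurable function $\varphi:K\times M\to[-b_0,+\infty]$, with $b_0\ge0$.

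Let $r$ exceed the distance between the centres of any two connected or interacting objects. Take $K=[0,Lr]^3$, divided into $L^3$ cubic cells, two cells being adjacent when their closures meet.

**Lemma 3.** *The energy (4) satisfies (H1)–(H3). There are finite constants $m$ and $b_1$, depending only on the prior, $r$ and $b_0$, such that*
$$w_v\le m\Big(b_1-\inf_{v\times M}\varphi\Big)^+\le\bar w:=m(b_0+b_1).$$

Proof: (H1) follows from the choice of $r$. Put $\ell=\max_s|\log\gamma_s|$, and divide each cell into $J$ small cubes of diameter at most $2r_h$. For a hard core, an admissible configuration has at most $J$ objects per cell, and we take $m=J$.

For a soft core, let $y$ be admissible and non-empty. Consider a small cube holding the largest number of its objects, say $k$. At most $27Jk$ objects are connected to one of these $k$ objects.

Deleting $\xi$ changes the connectivity of another object $\zeta$ only if $\xi$ is the sole partner of $\zeta$ at some extremity. For each $\zeta$ there are at most $q$ such $\xi$. By averaging, the small cube contains an object $\xi$ whose deletion changes the connectivity of at most $27Jq$ others. For this object,
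$$U(y\setminus\xi)-U(y)\le(54Jq+1)\ell+b_0+(k-1)\log\gamma_h.$$
The right-hand side is non-positive once $k$ exceeds a constant $k_0$. So (H2) holds with $m=Jk_0$.

Within $\mathcal A_m$, adding one object changes the connectivity of at most $27m$ others. It therefore lowers the prior part of (4) by at most $b_1=(54m+1)\ell$. At most $m$ objects are added in a cell, which gives the bound on $w_v$. □

A soft-core model need not be locally stable, although Lemma 2 of [19] asserts that it is. Suppose that the core is the only pair interaction and that $\gamma_1>\gamma_0$. A stack of $k$ almost identical segments has no connections. Adding one segment that prolongs all of them multiplies the prior density by $\gamma_1(\gamma_1/\gamma_0)^k$, which is unbounded in $k$. This is the reason for allowing a finite $m$ in (H2).

Call a cell *active* if $\inf_{v\times M}\varphi<b_1$. Let $D$ be the set of active cells, and $W_1(D)$ the width of the graph they induce, with unit weights. Lemmas 1 and 3 give
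$$\Gamma\le2\bar w\,W_1(D).\tag{5}$$

**Example 1. Filaments.** Suppose that $D$ can be divided into groups of at most $s$ cells, so that the adjacency graph of the groups is a disjoint union of paths. Sweeping along each path gives $W_1(D)\le2s$, whatever the number and length of the filaments.

If the groups form a forest, as for a river network, then $W_1(D)\le s(1+\log_2|D|)$. Indeed, every tree has a vertex whose removal leaves components of at most half its size, and Lemma 1 applies recursively.

**Example 2. Walls and full windows.** In the lexicographic order of a box of $L_1\times L_2\times L_3$ cells, adjacent cells differ in rank by at most $L_1L_2+L_1+1$. Sweeping in this order gives $W_1\le L_1L_2+L_1+2$. Hence $W_1(D)\le sL+s+2$ for a wall of thickness $s$ parallel to a face of $K$. For every $D$,
$$W_1(D)\le L^2+L+2.\tag{6}$$

**Example 3. Clusters.** We use the separator theorem of [17]. Among $k$ balls of $\mathbb R^3$ that cover each point a bounded number of times, one can remove $O(k^{2/3})$ so that every component of the remaining intersection graph has at most $4k/5$ balls. Apply it to the balls circumscribed about the cells, and use Lemma 1 recursively. This gives $W_1(D)=O(k^{2/3})$, where $k$ is the size of the largest component of $D$.

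## 4 Simulated annealing algorithm

### 4.1 The sampler at a fixed temperature

Let $P_\beta$ be the Metropolis-Hastings kernel used in [19]. Births, deaths and changes are proposed with probabilities $p_b>0$, $p_d>0$ and $p_c\ge0$, whose sum is at most one. The proposals do not depend on $\beta$.

- A birth draws $\xi$ from a $\lambda$-density $b(y,\xi)\ge p_1/\nu(K)$, with $p_1>0$. This includes the uniform proposal and the adapted mixture of [19].
- A death selects an object uniformly. It has no effect on the empty configuration.
- A change selects an object and redraws some of its coordinates from a density. The coordinates are finitely many, and $\lambda$ is a product measure in them.

Each proposal is accepted with the Hastings probability, so $P_\beta$ is reversible for $\pi_\beta$. An accepted birth of $\xi$ has density
$$\min\Big\{p_b\,b(y,\xi),\ \frac{p_d}{|y|+1}\,\frac{p_\beta(y\cup\xi)}{p_\beta(y)}\Big\}.\tag{7}$$

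From now on (H1)–(H3) are in force. In this subsection we drop the index $\beta$, and $c$ denotes constants that do not depend on $\beta$, $N$ or the law considered. For $N\ge1$ and a measurable function $h$, put
$$Q(h)=\iint_{\Omega_N\times\Omega_N}(h(x)-h(y))^2\,\pi(dx)\pi(dy),$$
$$J_h(z,\xi)=\min\{p(z),p(z\cup\xi)\}\,(h(z\cup\xi)-h(z))^2\,\mathbf 1\{|z|<2N\}.$$

**Lemma 4.** *For every $\beta$, $N$ and $h$,*
$$Q(h)\le4(|V|+1)e^{2\nu(K)}\,Ne^{\beta\Gamma}\iint J_h(z,\xi)\,\lambda(d\xi)\mu(dz).$$

Proof: Fix a sweep that realizes $\Gamma$, and admissible $x,y\in\Omega_N$. By (H2), successive deletions that never raise the energy lead from $x$ to some $\bar x\in\mathcal A_m$, and from $y$ to some $\bar y\in\mathcal A_m$.

Join $x$ to $y$ in three stages. First descend from $x$ to $\bar x$. Then follow the sweep: when a cell $v$ enters the front, delete $\bar x_v$ one object at a time, and when it leaves the front, add $\bar y_v$ one object at a time. Finally go from $\bar y$ to $y$ by reversing the descent. The path has at most $2N$ steps, and its configurations have at most $2N$ objects.

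To each step we attach a set $A$ from the sweep and a configuration $z'$, such that both ends $\zeta$ of the step satisfy
$$U(\zeta)+U(z')\le U(x)+U(y)+\Gamma.\tag{8}$$
In the first stage take $A=\emptyset$ and $z'=y$. In the last stage take $A=V$ and $z'=x$. During the $i$-th move of the sweep take $A=A_i$, and distinguish two cases.

If $v$ enters the front, then $\zeta=\bar y_A\cup\bar x_{B_i}\cup u$ with $u\subset\bar x_v$. Take $z'=\bar x_A\cup\bar y_{B_{i-1}}$. By (H1) for $A$ and $B_{i-1}$, and then by (H3),
$$\begin{aligned}U(\zeta)+U(z')&=U(\bar x_A\cup\bar x_{B_i}\cup u)+U(\bar y_A\cup\bar y_{B_{i-1}})\\&\le U(\bar x)+w(S_i)+U(\bar y)+w(S_{i-1}).\end{aligned}$$

If $v$ leaves the front, then $\zeta=\bar y_{A_{i-1}}\cup u\cup\bar x_{B_i}$ with $u\subset\bar y_v$. Take $z'=\bar x_A\cup\bar y_{B_i}$. In the same way,
$$\begin{aligned}U(\zeta)+U(z')&=U(\bar x_A\cup\bar x_{B_i})+U(\bar y_{A_{i-1}}\cup u\cup\bar y_{B_i})\\&\le U(\bar x)+w(S_i)+U(\bar y)+w(S_{i-1}).\end{aligned}$$
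This proves (8).

Write the two ends of a step as $z$ and $z\cup\xi$. In all cases, $z$ takes its objects from $y$ inside $A$ and from $x$ outside $A$, while $z'$ does the opposite. By the Cauchy-Schwarz inequality and (8),
$$p(x)p(y)(h(x)-h(y))^2\le2Ne^{\beta\Gamma}\sum_A\sum J_h(x_1\cup y_1,\xi)\,p(x_2\cup y_2).$$
The outer sum is over the $|V|+1$ sets $A$ of the sweep. The inner sum is over all objects $\xi$ of $x$ or $y$, and all $x_1,x_2\subset x$ and $y_1,y_2\subset y$ not containing $\xi$, with $x_2,y_1$ located in $A$ and $x_1,y_2$ outside $A$. The right-hand side no longer depends on the choice of paths.

Integrate against $\hat\mu\otimes\hat\mu$ and apply (1). The configurations $x_1\cup y_1$ and $x_2\cup y_2$ become two separate integration variables with measure $\hat\mu$. The unused parts of $x$ and $y$ contribute $e^{\nu(K)}$ each, and the origin of $\xi$ contributes a factor two. Returning to $\mu$ and using $\int p\,d\mu=1$, we find that each inner sum has $\mu\otimes\mu$-integral $2e^{2\nu(K)}\iint J_h\,d\lambda\,d\mu$. □

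The next lemma says that a law which loses very little entropy in one step is close to equilibrium. The sampler is not assumed to be lazy.

**Lemma 5.** *Let $\varepsilon\ge0$ satisfy $\mu(\bar U\le\varepsilon)>0$. There are $c$ and $N_0$, independent of $\beta$, such that for all $N\ge N_0$ and all laws $\rho$ with $H(\rho|\pi)<\infty$,*
$$\|\rho-\pi\|\le cNe^{\beta(\Gamma+\varepsilon)/2}\sqrt{\mathcal D}+\rho(\Omega_N^c)+\pi(\Omega_N^c),$$
*where $\mathcal D=H(\rho|\pi)-H(\rho P|\pi)$.*

Proof: Let $f=d\rho/d\pi$. By reversibility, $\rho P$ has density $Pf$. Put $h=\sqrt f$ and $k=\sqrt{Pf}$. Since $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$,
$$\begin{aligned}\mathcal D&=\iint\Big[f(y)\log\frac{f(y)}{Pf(x)}-f(y)+Pf(x)\Big]P(x,dy)\pi(dx)\\&\ge\iint(h(y)-k(x))^2P(x,dy)\pi(dx).\end{aligned}\tag{9}$$

Let $h_0$ equal $h$ on configurations with an even number of objects and $k$ on the others. Define $h_1$ with the roles exchanged. For $i=0,1$, the increment $h_i(z\cup\xi)-h_i(z)$ is either $h(z\cup\xi)-k(z)$ or $k(z\cup\xi)-h(z)$. The first appears in (9) through a birth, and the second through the reverse death.

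By reversibility, these two moves have the same weight in (9). By (7), for $|z|<2N$ this weight is at least $\min\{p(z),p(z\cup\xi)\}/(cN)$. Lemma 4 now gives
$$Q(h_0)+Q(h_1)\le cN^2e^{\beta\Gamma}\mathcal D.\tag{10}$$

To compare $h_0$ with $h_1$ we use rejected moves. Choose $n_0$ with $\mu(\bar U\le\varepsilon,\ |y|=n_0)>0$, and let $N\ge N_0:=n_0+1$. Put
$$a=\int_{\Omega_N}P(y,\{y\})\,\pi(dy),\qquad a_i=\pi(|y|=i),\qquad a_{-1}=0.$$
Under $\pi$, a death is proposed at size $i$ with probability $p_da_i$. By reversibility, an accepted death at size $i$ has probability at most $a_{i-1}$. Hence $p_da_i\le a+a_{i-1}$ for $i\le n_0$, and so $a_{n_0}\le ca$. On the other hand, (2) gives $a_{n_0}\ge e^{-\beta\varepsilon}/c$. Thus $a^{-1}\le ce^{\beta\varepsilon}$.

Let $u=h_0-h_1$, so that $|u|=|h-k|$. Integrate $u(x)^2\le2(u(x)-u(y))^2+2u(y)^2$ against $P(y,\{y\})\pi(dx)\pi(dy)$ on $\Omega_N\times\Omega_N$. With (9), this gives
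$$a\int_{\Omega_N}u^2\,d\pi\le2Q(u)+2\mathcal D\le4Q(h_0)+4Q(h_1)+2\mathcal D.$$
Since $|h-h_0|\le|u|$, it follows from (10) that
$$Q(h)\le2Q(h_0)+8\int_{\Omega_N}u^2\,d\pi\le cN^2e^{\beta(\Gamma+\varepsilon)}\mathcal D.$$

Finally, $\|\rho-\pi\|\le\frac12\iint|f(x)-f(y)|\,\pi(dx)\pi(dy)$. By the Cauchy-Schwarz inequality, the set $\Omega_N\times\Omega_N$ contributes at most $\sqrt{Q(h)}$. Its complement contributes at most $\rho(\Omega_N^c)+\pi(\Omega_N^c)$. □

### 4.2 Cooling schedule

**Definition 3.** *A schedule is a positive non-increasing sequence $(T_n)_{n\ge1}$ that tends to zero. With $\beta_n=1/T_n$, its cooling constant is*
$$C=\sup\Big\{a\ge0:\ \sum_ne^{-a\beta_n}=\infty\Big\}.$$

The schedule $T_n=C/\log(n+1)$ has cooling constant $C$. This remains true if each temperature is held for a fixed number of steps, as in [19].

Write $P_n,\pi_n,Z_n,F_n$ for the quantities at $\beta_n$. The annealing chain $(Y_n)$ has laws $\rho_n=\rho_{n-1}P_n$. We first control the number of objects along the chain.

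**Lemma 6.** *Suppose that $\rho_0\le R\pi_1$, and put $N_j=\lceil\beta_j^3\rceil$. For every $\kappa>0$ there is a constant $c$, depending on $\rho_0$ only through $R$, such that*
$$\rho_{j-1}(\Omega_{N_j}^c)+\pi_j(\Omega_{N_j}^c)\le ce^{-\kappa\beta_j},\qquad j\ge1.$$

Proof: Put $s_j=(\beta_1/\beta_j)^2\le1$. For a law $\rho=g\mu$, define
$$\Psi_j(\rho)=\int(ge^{\beta_j\bar U})^{s_j}\,d\rho=\int(ge^{\beta_j\bar U})^{1+s_j}e^{-\beta_j\bar U}\,d\mu.$$
Reversibility and Jensen's inequality give $\Psi_j(\rho P_j)\le\Psi_j(\rho)$.

With $\theta=\beta_j/\beta_{j+1}\le1$, we have
$$(ge^{\beta_{j+1}\bar U})^{s_{j+1}}=\big[(ge^{\beta_j\bar U})^{s_j}\big]^\theta\,\big[g^{-\theta s_j}\big]^{1-\theta}.$$
Moreover $\int g^{-\theta s_j}d\rho=\int_{g>0}g^{1-\theta s_j}d\mu\le1$, because $\mu$ is a probability. Hölder's inequality yields $\Psi_{j+1}(\rho)\le\Psi_j(\rho)^\theta$.

Put $R'=R/Z_1\ge1$. Since $\Psi_1(\rho_0)\le R'$, induction gives $\Psi_j(\rho_{j-1})\le R'$ for all $j$. As $\bar U\ge0$ almost everywhere, the density $g$ of $\rho_{j-1}$ satisfies $\int g^{1+s_j}d\mu\le R'$. By Hölder's inequality again, $\rho_{j-1}(E)\le R'\mu(E)^{s_j/2}$ for every event $E$.

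For large $j$,
$$\mu(\Omega_{N_j}^c)\le\nu(K)^{N_j}/N_j!\le\exp(-\beta_j^3\log\beta_j).$$
Hence $\rho_{j-1}(\Omega_{N_j}^c)\le R'\exp(-\frac12\beta_1^2\beta_j\log\beta_j)$. The bound for $\pi_j$ follows from $\pi_j\le\mu/Z_j$ and (2). □

The next lemma allows arbitrary starting points in the setting of [19], which we state as follows.

**(B)** Admissible configurations have at most $\delta<\infty$ objects, all of them belong to $\mathcal A_m$, and the change proposals have bounded densities.

**Lemma 7.** *Assume (B) and $C>\Gamma$. For every $\eta\in(0,1)$ there are $n_1$ and $R$ such that, from every admissible starting point, $\rho_{n_1}$ is within $\eta$ in total variation of a law bounded by $R\pi_{n_1+1}$.*

Proof: Call *old* the initial objects, including their later versions under change moves. Deleting one object raises the energy by at most $\max_vw_v\le\Gamma$. So any given object is deleted at step $n$ with probability at least $ae^{-\Gamma\beta_n}$, where $a=\min\{p_d/\delta,\ p_bp_1/\nu(K)\}$. The sum of these probabilities diverges. We can thus choose $n_1$, independent of the starting point, such that an old object survives until time $n_1$ with probability at most $\eta/2$.

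A *history* lists the steps up to $n_1$ at which a move was accepted, with the type of the move and the object and coordinates concerned. The number of histories is bounded independently of the starting point. By (7), accepted births have density at most $e^{\Gamma\beta_{n_1}}$. Accepted changes have bounded density by (B). Hence, on each history, the values drawn in the accepted moves have a bounded joint sub-probability density with respect to the product of their reference measures.

If no old object remains, the coordinates of the final objects are distinct members of this list of values. The law of $Y_{n_1}$, restricted to this event, is therefore at most $R_0\mu$, with $R_0$ independent of the starting point.

Choose $t$ with $R_0\,\mu(t<U<\infty)\le\eta/2$, discard the set $\{U>t\}$, and normalize. Since $p_{\beta_{n_1+1}}$ is bounded below on $\{U\le t\}$, the resulting law has the required form. □

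**Theorem 1.** *Assume (H1)–(H3), and let the schedule have cooling constant $C>\Gamma$. This holds in particular if $C>2W$.*

*(i) Let $\rho_0\ll\mu$, for instance $Y_0=\emptyset$. Then $U(Y_n)\to U_\star$ in probability. If $\mu(\Omega_\star)>0$, then also $\|\rho_n-\pi_\star\|\to0$.*

*(ii) Let $\mu(\Omega_\star)>0$, $Y_0=\emptyset$ and $T_n=C/\log(n+1)$. There is a constant $c$, depending on the model, the sampler and $C$, such that for $n\ge2$*
$$\|\rho_n-\pi_\star\|\le c\,(\log n)^{7/2}\,n^{-(1-\Gamma/C)/2}+\pi_{\lceil n/2\rceil}(\Omega_\star^c).$$
*If $\bar U\ge\Delta>0$ almost everywhere outside $\Omega_\star$, the last term is $O(n^{-\Delta/C})$.*

*(iii) Under (B), the conclusions of (i) hold uniformly over all admissible starting points. If moreover $\mu(\Omega_\star)>0$, the Dobrushin coefficient of $P_k\cdots P_n$ tends to zero as $n\to\infty$, for every $k$.*

Proof: Suppose first that $\rho_0\le R\pi_1$. Take $\varepsilon=0$ if $\mu(\Omega_\star)>0$, and $0<\varepsilon<C-\Gamma$ otherwise. Put $\mathcal D_j=H(\rho_{j-1}|\pi_j)-H(\rho_j|\pi_j)\ge0$. By (3),
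$$F_{j+1}(\rho_j)\le F_j(\rho_j)=F_j(\rho_{j-1})-T_j\mathcal D_j.\tag{11}$$
Since $F_1(\rho_0)\le T_1\log(R/Z_1)$, all these entropies are finite, and
$$\sum_jT_j\mathcal D_j\le T_1\log(R/Z_1).$$

Let $k$ be so large that $\beta_k\ge1$ and $N_k\ge N_0$. For $n\ge k$, set
$$\Sigma_{k,n}=\sum_{j=k}^n\beta_j^{-7}e^{-(\Gamma+\varepsilon)\beta_j}.$$
Because $C>\Gamma+\varepsilon$, this sum tends to infinity with $n$. The bound on $\sum T_j\mathcal D_j$ shows that some $j\in[k,n]$ satisfies
$$\beta_j^6e^{(\Gamma+\varepsilon)\beta_j}\mathcal D_j\le T_1\log(R/Z_1)/\Sigma_{k,n}.$$
For this $j$ and any fixed $\kappa>0$, Lemmas 5 and 6 give
$$\|\rho_{j-1}-\pi_j\|\le\eta_{k,n}:=c\,\Sigma_{k,n}^{-1/2}+c\,e^{-\kappa\beta_k}.$$
Markov kernels contract total variation, so $\rho_n$ is within $\eta_{k,n}$ of $\tilde\rho=\pi_jP_j\cdots P_n$.

Applying (11) to the chain restarted from $\pi_j$, we get $\int\bar U\,d\tilde\rho\le F_j(\pi_j)$. Therefore, for $t>0$,
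$$\rho_n(\bar U>t)\le\eta_{k,n}+t^{-1}\sup_{i\ge k}F_i(\pi_i).\tag{12}$$

Now let $\mu(\Omega_\star)>0$. The measures $e^{-\beta_i\bar U}\mu$ decrease with $i$, and the $i$-th is invariant under $P_i$. By induction,
$$\tilde\rho\ge Z_j^{-1}e^{-\beta_n\bar U}\mu\ge\pi_j(\Omega_\star)\,\pi_\star.$$
Also, $\pi_i(\Omega_\star)=\mu(\Omega_\star)/Z_i$ increases to one. Hence
$$\|\rho_n-\pi_\star\|\le\eta_{k,n}+\pi_k(\Omega_\star^c).\tag{13}$$

Letting $n\to\infty$ and then $k\to\infty$ in (12) and (13) proves (i), uniformly over $\rho_0\le R\pi_1$. Any law $\rho_0\ll\mu$ on the admissible configurations is a limit in total variation of laws with bounded density with respect to $\pi_1$. This gives (i) in general.

For (ii), note that $\pi_1(\{\emptyset\})>0$, so (13) applies. Take $k=\lceil n/2\rceil$ and $\kappa=C$. Then $\Sigma_{k,n}$ is at least a constant times $n^{1-\Gamma/C}(\log n)^{-7}$, and $e^{-\kappa\beta_k}\le2/n$. The last assertion follows from $\pi_k(\Omega_\star^c)\le e^{-\Delta\beta_k}/\mu(\Omega_\star)$.

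For (iii), apply Lemma 7, and then the uniform form of (i) to the schedule $(T_{n_1+n})_{n\ge1}$, which has the same cooling constant. The same argument works from any initial time. Uniform convergence to $\pi_\star$ implies the assertion on the Dobrushin coefficient. □

**Corollary 1.** *Consider the Bisous model of Section 3.2, with a hard or soft core and a data term bounded below. Parts (i) and (ii) of Theorem 1 hold as soon as $C>2\bar w\,W_1(D)$, and hence as soon as*
$$C>2\bar w\,(L^2+L+2).$$
*The constant $\bar w$ does not depend on $L$. With a hard core and bounded change proposals, part (iii) holds too.*

Proof: Combine Theorem 1 with Lemma 3, (5) and (6). □

### 4.3 Optimality and discussion

In this subsection the sampler has uniform births and no change moves. We take $p_b+p_d<1$ and $p_b\delta\le p_d\,\nu(K)$, where $\delta$ is the largest possible number of objects. All the models below satisfy (H1)–(H3) and (B), have finitely many energy values, and have $\mu(\Omega_\star)>0$.

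**Definition 4.** *A model requires the constant $a$ if, for every schedule with $C<a$ and every initial law, $\mathbb P(Y_n\in\Omega_\star)$ does not tend to one.*

We use the theorem of Hajek [11] in the following form. Let $\mathsf R$ be an irreducible stochastic matrix on a finite set, with $\mathsf R(x,x')>0$ if and only if $\mathsf R(x',x)>0$. Consider the chain that moves from $x$ to $x'\ne x$ at step $n$ with probability $\mathsf R(x,x')e^{-\beta_n(U(x')-U(x))^+}$. Let $d^*$ be the least number such that every $x$ is joined to a global minimum by a path along which $U\le U(x)+d^*$. Then the probability of being at a global minimum tends to one from every initial law if and only if $\sum_ne^{-d^*\beta_n}=\infty$.

**Theorem 2.**

*(i) For every graph of cells of positive volume, all weights $w_v\ge0$ and every $\varepsilon>0$, there is a pairwise interaction model with these weights that requires $W-\varepsilon$.*

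*(ii) On a path of $5k$ such cells with unit weights, $k\ge2$, we have $W=2$ and $\Gamma=3$, and there is a model that requires $3-3/k$.*

*(iii) There is a hard-core Bisous prior with the following property. Let $D$ be a non-empty set of cubic cells, and let $W_0(D)$ be its width for unit weights when only cells sharing a face are adjacent. For every $\varepsilon>0$, some data term with values in $[0,1]\cup\{+\infty\}$ and active set $D$ requires $W_0(D)-\varepsilon$. If $D$ is a cube of $L^3$ cells, $L\ge2$, then $W_0(D)\ge L^2/6$.*

Proof: The three constructions have the same form. There are finitely many disjoint regions $K_i\subset K$ of positive volume, each holding at most one object, and no object is allowed elsewhere. Certain pairs of regions cannot be occupied together. An object in $K_i$ contributes $-e_i$ to the energy, where the *gain* $e_i$ is non-negative.

Since $p_b\delta\le p_d\,\nu(K)$, every admissible birth is accepted. An available region $K_i$ is therefore filled with probability $p_b\nu(K_i)/\nu(K)$. An occupied region is emptied with probability $p_be^{-\beta_ne_i}/\nu(K)$.

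The set of occupied regions is thus a finite chain of Hajek's form. It is irreducible and has positive holding probabilities, so its law has full support at large times. Failure from one initial law therefore implies failure from all. Hence the model requires $d^*$, and it remains to bound $d^*$ from below.

(i) Split each cell into two regions, called plus and minus. Forbid opposite signs in the same cell or in adjacent cells, as in the Widom-Rowlinson model [21]. In the cell $v$, give plus the gain $w_v$ and minus the gain $(1-\tau)w_v$, with $0<\tau<1$. The weights of this model are the given $w_v$.

A state is a separation $(A,S,B)$ into plus, empty and minus cells. At a global minimum, all cells of positive weight are plus. From there the all-plus state is reached through fronts of weight zero, by deleting the remaining minus objects and then filling the empty cells.

By Lemma 2, every path from the all-minus state to a global minimum therefore passes through a state with $w(S)\ge W$. Its energy is at least $-w(V)+W$, while the all-minus state has energy $-(1-\tau)w(V)$. Thus $d^*\ge W-\tau w(V)$, and we take $\tau$ small.

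(ii) Use the same regions and exclusions. Divide the path into a middle part of $3k$ cells and two outer parts of $k$ cells. In the outer parts, minus has gain $1$ and plus has gain $1-1/k$. In the middle part these gains are exchanged. The all-plus state has lower energy than the all-minus state.

As long as the middle part contains no plus, the energy exceeds that of the all-minus state by at least
$$(1-1/k)|S|+|A|/k\ge0.$$
A path from the all-minus state to a global minimum must therefore create a first plus in a middle cell $v$. Just before this, $v$ and its neighbours in the middle part are empty.

If $|S|\ge3$ at that moment, the excess is at least $3-3/k$. Otherwise $|S|=2$, the cell $v$ is an end of the middle part, and the adjacent outer part has no empty cell. The cell of that part next to $v$ is not minus, so the whole part is plus. The excess is then at least $2(1-1/k)+1$. In both cases $d^*\ge3-3/k$.

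(iii) In (4), take $\gamma_s=e$ for all $s$, and let the only pair interaction be a hard core with $2r_h=0.6\,r$. Divide each cell of $D$ into eight equal cubes. Their centres lie on a lattice of spacing $r/2$, whose sites we colour even and odd. The regions are the balls of radius $r/50$ around these centres. Put $\varphi=0$ on the odd balls, $\varphi=\tau\in(0,1)$ on the even balls, and $\varphi=+\infty$ elsewhere. Two objects then exclude each other exactly when their sites are equal or are lattice neighbours.

A cell holds at most four objects. It holds four only if all its odd sites or all its even sites are occupied. Let $A$ and $B$ be the sets of full cells of these two kinds, and $S$ the rest of $D$. This is a separation for adjacency by faces, and each birth or death changes it as allowed in Lemma 2.

The energy is at least $-4|D|+|S|$. The all-odd state is the only global minimum, and the all-even state has energy $-4|D|(1-\tau)$. Lemma 2 gives $d^*\ge W_0(D)-4\tau|D|$, and we take $\tau$ small.

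Finally, let $D$ be a cube of $L^3$ cells. In any sweep, $|A|=\lfloor L^3/2\rfloor$ at some stage. Join each cell of $A$ to each cell outside $A$ by correcting the three coordinates in turn. A directed edge lies on at most $L^4/4$ of these paths. So at least $4|A|(L^3-|A|)/L^4>L^2-1$ edges leave $A$. All of them end in the front, and a cell has at most six neighbours. Hence $|S|\ge L^2/6$. □

For each weighted graph, the best cooling constant valid for all models and samplers thus lies between $W$ and $\Gamma\le2W$. Part (ii) shows that $\Gamma$ cannot be replaced by $W$ in Theorem 1.

**Example 2. Walls and full windows (continued).** For the prior of Theorem 2(iii) and non-negative data terms, the worst-case cooling constant in the cube lies between $L^2/6$ and $2\bar w(L^2+L+2)$. For a finite data term, the number $\delta$ in the constant of [19] is of order $L^3$.

**Example 3. Clusters (continued).** To model sparse noise, let the cells be active independently with a fixed probability $0<p<1/(26e)$. At most $(26e)^k$ connected sets of $k$ cells contain a given cell. So, with probability tending to one as $L\to\infty$, all components of $D$ have $O(\log L)$ cells. A cooling constant of order $(\log L)^{2/3}$ then suffices.

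With probability tending to one, $D$ also contains a full cube of side $\lfloor(\log L/\log(1/p))^{1/3}\rfloor$, because each such cube is active with probability at least $1/L$. Width can only increase when cells are added. By Theorem 2(iii), some data terms with active set $D$ therefore require this order.

## 5 Conclusion and perspectives

Under (H1)–(H3), the worst-case cooling constant for an object point process is given, within a factor two, by the weighted path-width of its graph of cells. For the Bisous model with a hard or soft core, a bounded constant suffices when the active cells form separate filaments of bounded thickness. A logarithmic constant suffices for tree-like networks, and a constant of surface order always suffices.

These results have limits:

- The optimality is a worst-case statement, and a particular model may tolerate faster cooling. The Bisous example uses a data term with infinite values and equal connectivity parameters, so the order needed by the homogeneous priors simulated in [19] remains open.
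- Theorem 1 does not treat the boundary case $C=\Gamma$, nor singular initial laws outside the setting (B).
- The factor $c$ that our proof gives in Theorem 1(ii) grows at least exponentially with the volume. Controlling it by local quantities would turn the rate into a useful bound on the running time.
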